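# THE DIMENSION-FREE COMPLEXITY OF WEAKLY CONVEX CONTEXTUAL STOCHASTIC BILEVEL OPTIMIZATION, UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In contextual stochastic bilevel optimization (CSBO), every random context has its own lower-level problem. Existing guarantees need a smooth upper-level loss, although peak loads and inventory costs have kinks. We consider losses that are Lipschitz and weakly convex, with a smoothness constant $L$ that may be large or infinite. The lower level is strongly convex, with Lipschitz gradient and Hessian, bounded gradient variance and bounded initialization error. We prove that the dimension-free cost of finding an $\epsilon$-stationary point of the Moreau envelope, counted in samples and first-order evaluations, is
$$\widetilde\Theta\big(\min\{L^2\epsilon^{-4},\ \epsilon^{-8}\}\big).$$
Fully first-order methods attain this rate. The lower bound covers all randomized first-order algorithms, including those that select contexts and reuse samples. For $L=\infty$, it forces $\widetilde\Omega(\epsilon^{-4})$ different contexts to be sampled $\Omega(\epsilon^{-4})$ times each. Hence neither multilevel Monte Carlo nor variance reduction improves the exponent 8 of biased stochastic gradient descent, even in conditional stochastic optimization. With a fixed number of contexts, $O(\epsilon^{-6})$ suffices. The hard instances have dimension exponential in $\epsilon^{-2}$.

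## 1 INTRODUCTION

Contextual stochastic bilevel optimization (CSBO), introduced by Hu et al. (2023b), is the problem
$$\min_{x\in\mathbb R^{d_x}}F(x):=\mathbb E_{\eta,\xi}\big[f(x,y^\star(x;\xi);\eta,\xi)\big],\qquad y^\star(x;\xi):=\arg\min_{y\in\mathbb R^{d_y}}\mathbb E_{\eta|\xi}\big[g(x,y;\eta,\xi)\big].\tag{1}$$
A leader chooses $x$, a follower responds after seeing the context $\xi$, and the distributions are available through samples. Conditional stochastic optimization (CSO) is the case in which $y^\star$ is a conditional mean.

For smooth $f$, random truncated multilevel Monte Carlo (RT-MLMC) solves (1) at cost $\widetilde O(\epsilon^{-4})$. Hu et al. (2023b) proved this with Hessians. Anonymous (2027), our starting point, proved it with gradients alone and asked for a matching lower bound. The method treats most contexts crudely and only a few accurately.

Many losses that motivate (1) are not smooth. Newsvendor costs, hinge losses and peak loads are examples. In the pricing study of Anonymous (2027), the peak is replaced by a log-sum-exp function, whose smoothness constant grows as the approximation improves. For nonsmooth weakly convex CSO, the best dimension-free rate we know is the $O(\epsilon^{-8})$ of biased stochastic gradient descent (Hu et al., 2020).

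There were reasons to expect much better. In single-level problems, the stochastic subgradient method keeps the rate $\epsilon^{-4}$ without smoothness (Davis & Drusvyatskiy, 2019). Multilevel estimation of nested *function values* also survives the loss of smoothness (Şen et al., 2026). We show that optimization with contexts behaves differently. Under Assumptions 2.1 and 2.2 below, our contributions are as follows.

- **A lower bound.** Every first-order algorithm with a dimension-free cost guarantee needs $\widetilde\Omega(\min\{L^2\epsilon^{-4},\epsilon^{-8}\})$ conditional samples. This is our main result. It holds for CSO instances whose objective $F$ is smooth, and it does not weaken as the budget of gradient evaluations grows. At constant $L$, it also answers the question of Anonymous (2027).
- **Matching algorithms.** A double-loop method costs $O(\epsilon^{-8})$ without smoothness of $f$. Its RT-MLMC variant costs $O(L^2\epsilon^{-4}\log^2(1/\epsilon))$. Both are fully first-order.
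- **The role of contexts.** For a known finite set $\Xi$ of contexts, the cost is $O(|\Xi|\epsilon^{-6})$ without smoothness of $f$. So in this class CSBO is polynomially harder than bilevel optimization with one lower-level problem.

### 1.1 Related Work

Hu et al. (2020) analyzed biased gradient methods for CSO. Their lower bounds concern an abstract biased-gradient oracle, and so do not limit algorithms that work with individual samples. Such algorithms did improve the smooth case, through multilevel estimators (Hu et al., 2021) and, under higher smoothness, extrapolation (He & Kasiviswanathan, 2023). Şen et al. (2026) treat several nested levels, and their gradient estimators require smoothness. Bouscary et al. (2026) exploit regularity in $\xi$, which we do not assume.

For nonsmooth compositional problems with one or finitely many inner expectations, variance reduction gives exponents below 8 (Zhang & Xiao, 2022; Hu et al., 2023a). Proposition 3.4 carries this idea over to (1).

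Arjevani et al. (2023) proved the classical single-level lower bounds. Recent work treats individually smooth components (Peng et al., 2026) and stored samples (Chen et al., 2026). For smooth bilevel problems without contexts, exponents up to 6 are known to be optimal under oracles that do not share samples across queries (Gu et al., 2026; Pan & Yang, 2026). To our knowledge, no earlier result determines the complexity of (1), or of CSO, for weakly convex losses.

Our upper bounds combine known tools:

- the Moreau envelope analysis of Davis & Drusvyatskiy (2019);
- randomized Neumann series (Ghadimi & Wang, 2018) and gradient differences (Yang et al., 2023);
- the level-dependent parameter $\lambda_n\asymp2^{n/2}$ of Anonymous (2027).

The lower bound borrows random rotations and soft projections (Woodworth & Srebro, 2016; Carmon et al., 2020), and sums of rescaled copies (Fang et al., 2018; Zhou & Gu, 2019). The idea of making an algorithm expose the samples it has used, and then rendering them useless, comes from adaptive data analysis (Hardt & Ullman, 2014; Steinke & Ullman, 2015). Our work lies in realizing that idea with a loss whose context-dependent part is Lipschitz and almost convex.

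### 1.2 Preliminaries and Notation

The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(1/\epsilon)$. Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $\nabla_1,\nabla_2$ are the gradients in $x$ and $y$. A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. It is $L$-smooth if its gradient is $L$-Lipschitz. We write $\bar g=\mathbb E_{\eta|\xi}g$, and assume measurability and integrability wherever expectations appear.

## 2 ALGORITHMS

### 2.1 Assumptions and Aims

**Assumption 2.1.** For all $\eta$ and $\xi$:

1. $f$ is $G$-Lipschitz, $\rho$-weakly convex and $L$-smooth in $(x,y)$, where $0<\rho\le L\le\infty$. The value $L=\infty$ imposes no differentiability.
2. $g$ is $\mu$-strongly convex in $y$. Its gradient and Hessian in $(x,y)$ are $\ell_{g,1}$- and $\ell_{g,2}$-Lipschitz.
3. $\mathbb E_{\eta|\xi}\|\nabla_2g-\nabla_2\bar g\|^2\le\sigma^2$ at every $(x,y)$.
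4. $F(0)-\inf F\le\Delta$.

**Assumption 2.2.** For each $(x,\xi)$, a point $y^0$ with $\|y^0-y^\star(x;\xi)\|\le D$ is known.

Put $\kappa=\ell_{g,1}/\mu$ and $\rho_F=\rho(1+2\kappa^2)+G\ell_{g,2}(1+\kappa)^2/\mu$. Lemma A.3 shows that $F$ is $\rho_F$-weakly convex. Its Moreau envelope is
$$F_{\rm e}(x)=\min_u\{F(u)+\rho_F\|u-x\|^2\}.$$
A random point $x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla F_{\rm e}(x)\|^2\le\epsilon^2$. This is the usual criterion for weakly convex problems.

An algorithm may do three things, each at unit cost:

- draw a context;
- draw $\eta\sim\mathbb P_{\eta|\xi}$ for any context it knows;
- evaluate the value and a subgradient of $f$ or $g$, at any point and for any stored sample.

A guarantee is *dimension-free* if it does not depend on $d_x$ or $d_y$.

### 2.2 The Basic Algorithm

Fix $x$, $\xi$, an approximation $y$ of $y^\star(x;\xi)$, and $\lambda>0$. We take one subgradient of $f$ and pass it through the lower level using differences of gradients of $g$.

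Let $\omega=1-1/(2\kappa)$. Draw $I\ge0$ with $\mathbb P(I=i)=(1-\omega)\omega^i$, and draw independent $\eta,\eta^0,\dots,\eta^I\sim\mathbb P_{\eta|\xi}$. Let $(q^x,q_0)$ be the subgradient of $f(\cdot,\cdot;\eta,\xi)$ returned at $(x,y)$. For $i=0,\dots,I$, compute
$$(d_i^x,d_i^y)=\lambda\big[\nabla g(x,y+q_i/\lambda;\eta^i,\xi)-\nabla g(x,y;\eta^i,\xi)\big],\qquad q_{i+1}=q_i-d_i^y/\ell_{g,1}.$$
The estimator is
$$\Gamma(y,\lambda)=q^x-\frac{d_I^x}{\ell_{g,1}(1-\omega)\omega^I}.\tag{2}$$

The point $y$ comes from an inner loop that starts at $y^0$ and uses fresh samples $\tilde\eta^t$:
$$y^{t+1}=y^t-\beta_t\nabla_2g(x,y^t;\tilde\eta^t,\xi),\qquad\beta_t=\frac2{\mu(t+2\kappa^2)}.\tag{3}$$
The level-$n$ estimator is $\Gamma_n=\Gamma(y^{2^n},2^{n/2})$.

> **Algorithm 1.** Input: $N,K,\alpha$. Set $x_1=0$.
> For $k=1,\dots,K$: draw a context, compute $v_k=\Gamma_N$ at $x_k$, and set $x_{k+1}=x_k-\alpha v_k$.
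> Output one of $x_1,\dots,x_K$ uniformly at random.

### 2.3 The Accelerated Algorithm

When $L$ is finite, consecutive levels are close, so a random level can replace the top one.

> **Algorithm 2.** Proceed as in Algorithm 1, but draw $\nu\in[N]$ with probability $p_\nu=2^{-\nu}/(1-2^{-N})$ and use
> $$v_k=\Gamma_0+(\Gamma_\nu-\Gamma_{\nu-1})/p_\nu.$$
> The three terms share one run of (3) and the same $I,\eta,\eta^0,\dots,\eta^I$.

## 3 COMPLEXITY ANALYSIS

All proofs are in Appendix A. Except in Theorem 3.2, constants in this section may depend on the parameters of Assumptions 2.1 and 2.2 other than $L$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\epsilon\le1/2$. Choose the least $N$ with $s:=2^{-N/2}\le c\epsilon^2$, for a small enough constant $c$. Put $\alpha=s/V$ and $K=\lceil V/s^2\rceil$.*

*(a) With $V=1$, Algorithm 1 returns an $\epsilon$-stationary point at expected cost $O(\epsilon^{-8})$.*

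*(b) If $L<\infty$ and $V=L^2N$, Algorithm 2 does so at expected cost $O(L^2\epsilon^{-4}\log^2(1/\epsilon))$.*

The main theorem bounds both the number of contexts that must be examined and the number of samples each must receive.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Fix the parameters of Assumptions 2.1 and 2.2, with $G,\sigma,\Delta,D>0$. Let $\bar\Delta=\min\{\Delta,G^2/\rho\}$ and $0<\epsilon\le c\min\{\sqrt{\rho\bar\Delta},\rho D\}$. Define*
$$\Lambda=\min\Big\{\frac L\rho,\frac{G^2}{\epsilon^2}\Big\},\qquad K_\star=\frac{c\,\Lambda\,\rho\bar\Delta}{\epsilon^2\log(\rho\bar\Delta/\epsilon^2)},\qquad B_\star=\frac{c\,\Lambda\,\rho^2\sigma^2}{\mu^2\epsilon^2}.$$
*For every integer $Q\ge2$ there is a distribution over instances satisfying the assumptions for which the following holds. Take any randomized algorithm that makes at most $Q$ evaluations of $f$ in expectation. With probability at least $3/4$, one of these events occurs:*

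- *its output $x$ has $\|\nabla F_{\rm e}(x)\|>2\epsilon$ and $\|\nabla F(x)\|>2\epsilon$;*
- *it draws at least $B_\star$ conditional samples from each of at least $K_\star$ different contexts.*

*In these instances $g=\frac\mu2\|y-\eta\|^2$, the loss $f$ is $C^\infty$ and does not depend on $\eta$, and $F$ is $\rho$-smooth. The context is uniform on a known finite set.*

**Corollary 3.3.** *Under Assumptions 2.1 and 2.2, with $\sigma>0$ and $\epsilon$ small, the optimal dimension-free expected cost of finding an $\epsilon$-stationary point is*
$$\widetilde\Theta\big(\min\{L^2\epsilon^{-4},\epsilon^{-8}\}\big),$$
*uniformly over $L\in[\rho,\infty]$. For $L=\infty$, it lies between $\Omega(\epsilon^{-8}/\log(1/\epsilon))$ and $O(\epsilon^{-8})$.*

To deduce the lower bound, take $Q$ to be at least the algorithm's worst-case expected cost. By Markov's inequality, the first event in Theorem 3.2 has probability at most $1/4$. So the algorithm draws at least $K_\star B_\star/2$ samples in expectation.

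**Remark 3.1.** For $L=\infty$, we have $K_\star=\widetilde\Theta(\epsilon^{-4})$ and $B_\star=\Theta(\epsilon^{-4})$. These match the lengths of the two loops of Algorithm 1. The hard objective can be written as $\mathbb E_\xi f(\mathbb E_{\eta|\xi}[(x,\eta)];\xi)$, which is a CSO problem with an affine inner map. Hence the exponent 8 of Hu et al. (2020) is optimal for algorithms that see individual samples.

**Remark 3.2.** For finite $L$, the hard instances satisfy Assumptions 2.1 and 2.2 of Anonymous (2027). The rate $\widetilde O(\epsilon^{-4})$ proved there is therefore optimal among dimension-free rates, up to logarithms. Remark 3.2 of that paper leaves this open.

The exponent 8 requires the number of contexts to grow as $\epsilon\to0$.

**Proposition 3.4.** *Let Assumptions 2.1 and 2.2 hold with $L=\infty$, and let $\xi$ range over a known finite set $\Xi$. A fully first-order method finds an $\epsilon$-stationary point at expected cost $O(|\Xi|\epsilon^{-6})$.*

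**Remark 3.3 (scope).** For fixed problem parameters, our instances have $d_y=O(\log(Q/\epsilon))$ and $d_x=\exp(O(\epsilon^{-2}))\log Q$. They use the fact that $f$ is accessed through an oracle. We claim no lower bound in fixed dimension, or for a loss given by a known formula. The logarithmic gaps remain open, and we do not claim that Proposition 3.4 is tight.

## A PROOFS OF MAIN RESULTS

### A.1 Methodologies and roadmap

Sections A.2 and A.3 prove the upper bounds. There, $C$ denotes constants independent of $\epsilon$, $L$ and the dimensions. Sections A.4–A.7 prove the lower bound and use their own notation.

A fixed chain of hidden directions would not give the lower bound. An algorithm could solve a few contexts accurately and reuse them at every link. We use a tree instead, whose nodes are words of *distinct* contexts. There are four ingredients.

1. **Contexts get used up.** At the word $u$, context $l$ points toward the child $ul$. It gives no direction if $l$ already occurs in $u$. So reaching depth $n$ takes $n$ different contexts.
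2. **Averaging does not help.** The directions to the children share a common component, which keeps the mean gradient large. Between consecutive depths, $O(\log n)$ layers remove this component until the children are orthogonal. These layers reveal no new child.
3. **Each context is locked.** A convex maximum hides its directions until its lower-level solution has been estimated well.
4. **Convexity permits rescaling.** We take $m\asymp\Lambda$ copies, shrink them by $\sqrt m$, and attach each context to one copy. This multiplies both the number of contexts and the cost of each by $m$. Weak convexity is preserved, because the context-dependent term is almost convex.

### A.2 The inner loop and the bias

**Lemma A.1.** *The iterates (3) satisfy $\mathbb E\|y^t-y^\star\|^2\le C/(t+1)$.*

*Proof.* Let $a_t$ be the left side. Since $\beta_t\le\mu/\ell_{g,1}^2$, strong convexity and the variance bound give $a_{t+1}\le(1-\mu\beta_t)a_t+\beta_t^2\sigma^2$. By induction, $a_t\le\max\{2\kappa^2D^2,4\sigma^2/\mu^2\}/(t+2\kappa^2)$. ∎

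The Jacobian of $y^\star(\cdot;\xi)$ is $Y=-(\nabla^2_{22}\bar g)^{-1}\nabla^2_{21}\bar g$, evaluated at $(x,y^\star)$. It has norm at most $\kappa$ and is $\ell_{g,2}(1+\kappa)^2/\mu$-Lipschitz in $x$.

**Lemma A.2.** *There is a matrix $\mathcal N$, determined by $x,\xi,I,\eta^0,\dots,\eta^I$, with $\|\mathcal N\|\le C$ and $\mathbb E[\mathcal N\mid x,\xi]=Y^\top$, such that*
$$\|\Gamma(y,\lambda)\|\le C,\qquad\|\Gamma(y,\lambda)-q^x-\mathcal Nq_0\|\le C(I+1)\big(\|y-y^\star\|+1/\lambda\big).$$

*Proof.* In the recursion defining (2), replace each gradient difference by the product of the sample Hessian at $(x,y^\star)$ with $(0,q_i)$. Call the new iterates $q_i^\star$, and write the new output as $q^x+\mathcal Nq_0$. By independence,
$$\mathbb E\mathcal N=-\ell_{g,1}^{-1}\nabla_{12}^2\bar g\sum_{i\ge0}\big(\mathrm{Id}-\nabla_{22}^2\bar g/\ell_{g,1}\big)^i=Y^\top.$$

The actual recursion uses the sample Hessian averaged over the segment from $(x,y)$ to $(x,y+q_i/\lambda)$. Both recursions therefore multiply by matrices of norm at most $1-1/\kappa\le\omega$. This gives $\|q_i\|,\|q_i^\star\|\le\omega^i\|q_0\|\le G\omega^i$, and hence the bounds on $\mathcal N$ and $\Gamma$.

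The two Hessians differ by at most $h=\ell_{g,2}(\|y-y^\star\|+G/\lambda)$. Since $\omega\ge1/2$, induction gives $\|q_i-q_i^\star\|\le Ci\omega^ih$. The last claim follows. ∎

**Lemma A.3.** *$F$ is $\rho_F$-weakly convex. Moreover, fix $x$ and draw $\xi\sim\mathbb P_\xi$. Let $y$ be independent of the samples in (2) given $\xi$, and put $e=\|y-y^\star(x;\xi)\|$. Then for all $u$,*
$$\langle\mathbb E\Gamma(y,\lambda),u-x\rangle\le F(u)-F(x)+\tfrac{\rho_F}2\|u-x\|^2+C(1+\|u-x\|)\,\mathbb E[e+e^2+1/\lambda].$$

*Proof.* Suppress $\eta$ and $\xi$. Weak convexity gives
$$f(u,y^\star(u))\ge f(x,y)+\langle q^x,u-x\rangle+\langle q_0,y^\star(u)-y\rangle-\tfrac\rho2\big(\|u-x\|^2+\|y^\star(u)-y\|^2\big).$$
Replace $y$ by $y^\star(x)$ and expand $y^\star(u)$ to first order. Since $f$ is $G$-Lipschitz,
$$f(u,y^\star(u))\ge f(x,y^\star(x))+\langle q^x+Y^\top q_0,u-x\rangle-\tfrac{\rho_F}2\|u-x\|^2-2Ge-\rho e^2.$$
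Taking expectations with $y=y^\star(x)$ proves weak convexity. For general $y$, take expectations and use Lemma A.2. The matrix $\mathcal N$ is independent of $q_0$ given $\xi$. ∎

### A.3 Proofs of Theorem 3.1 and Proposition 3.4

Suppose that $\mathbb E\|v_k\|^2\le CV$. Suppose also that, given the past, $v_k$ has the same mean as an estimator (2) with $\lambda=1/s$ and $\mathbb Ee^2\le Cs^2$.

Let $\hat x_k$ attain the minimum defining $F_{\rm e}(x_k)$. Then $\nabla F_{\rm e}(x_k)=2\rho_F(x_k-\hat x_k)$ and $F(\hat x_k)-F(x_k)\le-\rho_F\|\hat x_k-x_k\|^2$. As $F$ is Lipschitz, $\|\hat x_k-x_k\|\le C$. Lemma A.3 with $u=\hat x_k$ gives
$$\mathbb EF_{\rm e}(x_{k+1})\le\mathbb E\big[F(\hat x_k)+\rho_F\|x_k-\alpha v_k-\hat x_k\|^2\big]\le\mathbb EF_{\rm e}(x_k)-\tfrac\alpha4\mathbb E\|\nabla F_{\rm e}(x_k)\|^2+C\alpha s+C\alpha^2V.$$
Summing over $k$ yields
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla F_{\rm e}(x_k)\|^2\le\frac{4\Delta}{\alpha K}+Cs+C\alpha V\le C's\le\epsilon^2.\tag{4}$$

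*Proof of Theorem 3.1.* For (a), Lemmas A.1 and A.2 verify both suppositions. There are $O(\epsilon^{-4})$ iterations, each of expected cost $O(2^N)=O(\epsilon^{-4})$.

For (b), telescoping shows that $v_k$ has the mean of $\Gamma_N$. Let $\Gamma^\star=\nabla_1f+\mathcal N\nabla_2f$, with the gradients taken at $(x,y^\star)$. The same lemmas and $L$-smoothness give $\mathbb E\|\Gamma_n-\Gamma^\star\|^2\le CL^22^{-n}$. Hence
$$\mathbb E\|v_k\|^2\le C+C\sum_{n=1}^Np_n^{-1}L^22^{-n}\le CL^2N.$$
There are $O(L^2N\epsilon^{-4})$ iterations, each of expected cost $O(\sum_np_n2^n)=O(N)$. ∎

*Proof of Proposition 3.4.* Use the parameters of part (a), and let $B=\lceil1/s\rceil$. For every context we maintain a pair $(y,h)$, where $h$ estimates $\nabla_2\bar g(x,y)$ by the recursion of Nguyen et al. (2017). Each outer step draws a fresh context and uses $v_k=\Gamma(y,1/s)$ with that context's $y$. Thus $\|x_{k+1}-x_k\|\le Cs$.

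Every $B$ outer steps, reset each $y$ by $B^2$ steps of (3), and set $h=0$. After each move from $x$ to $x^+$, update every pair with $B$ fresh samples:
$$y^+=y-h/\ell_{g,1},\qquad h^+=h+\frac1B\sum_{i=1}^B\big[\nabla_2g(x^+,y^+;\eta_i,\xi)-\nabla_2g(x,y;\eta_i,\xi)\big].$$
Samplewise strong convexity gives $\|h^+\|\le(1-1/\kappa)\|h\|+\ell_{g,1}\|x^+-x\|$. So $\|h\|\le Cs$ always.

After a reset, $h-\nabla_2\bar g(x,y)$ has second moment at most $Cs^2$, by Lemma A.1. Its increments are martingale differences with second moment at most $Cs^2/B$. Hence $\mathbb E\|\nabla_2\bar g(x,y)\|^2\le Cs^2$ until the next reset, and strong convexity gives $\mathbb Ee^2\le Cs^2$. So (4) applies, and the expected cost is $O(|\Xi|BK)=O(|\Xi|\epsilon^{-6})$. ∎

### A.4 The hard function

Let $\delta>0$ be a small absolute constant. In Sections A.4–A.6, $O(\cdot)$ hides absolute constants that do not depend on $\delta$. Given integers $n,m\ge1$, put $J=\lceil\log_2(n/\delta^3)\rceil$ and $W=2^J$.

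**Words and layers.** A *word* is a sequence of at most $n$ distinct letters from $[W]$. We write $ul$ for the word $u$ followed by a letter $l\notin u$. Two words of equal length are *siblings* if they agree except possibly in the last letter.

The *layers* are the pairs $(j,k)$ with $1\le j\le n$ and $0\le k\le J$, together with a root layer $(0,J)$. The layers with first index $j\ge1$ form *round* $j$. There are $T=1+n(J+1)$ layers. Each has its own coordinate block $\mathbb R^d$, and $x_{j,k}$ is the component of $x\in\mathbb R^{Td}$ in that block.

Layer $(j,k)$ contains a vector $w_u^k$ for each word $u$ of length $j$. Their inner products are
$$\langle w_u^k,w_v^k\rangle=\mathbf 1\{u=v\}+\gamma_k\mathbf 1\{u,v\text{ are siblings}\},\qquad\gamma_k=2^{-k}\ \ (k<J),\quad\gamma_J=0.\tag{5}$$
Let $M$ be the total number of these vectors, and take $d>M$.

The Gram matrix dominates the identity. So each $p$ in the span has unique coefficients $a_u^k$, and their sum $\Sigma(p)$ satisfies $|\Sigma(p)|\le\sqrt M\|p\|$. Call $p$ *positive* if all its coefficients are nonnegative. Positive vectors have nonnegative inner products.

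Within each round, define a linear map by $Aw_u^k=w_u^{k+1}$ for $k<J$. A sibling group has at most $2^J$ members, so (5) gives
$$\|z\|/\sqrt3\le\|Az\|\le\|z\|.\tag{6}$$

**The shared part.** For a word $u$ of length less than $n$, let $p_{u*}=\sum_{l\notin u}a^0_{ul}w^0_{ul}$. Let $\mathcal C$ be the compact convex set of positive $p$ satisfying
$$a_\emptyset^J=1,\qquad\|p_{j,k}\|\le1\ \text{ for all layers},\qquad\|p_{u*}\|\le a_u^J\ \text{ for all such }u.$$
Put $\tau=\delta^2/\sqrt M$, and define
$$\varphi(p)=-\frac12\|p\|^2-\frac1{20}\sum_{j\ge1,\,k<J}\langle Ap_{j,k},p_{j,k+1}\rangle,\qquad H(x)=\min_{p\in\mathcal C}\big\{\varphi(p)+\tau\Sigma(p)+\|x-p\|^2\big\}.$$

The minimized function is $0.9$-strongly convex in $p$. So its minimizer $p(x)$ is unique and $O(1)$-Lipschitz, and $\nabla H(x)=2(x-p(x))$. For every feasible direction $\zeta$ at $p=p(x)$, optimality gives
$$\langle\nabla H(x),\zeta\rangle\le\varphi'(p;\zeta)+\delta^2\|\zeta\|.\tag{7}$$

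On $\mathcal C$ we have $1\le\|p\|\le\sqrt T$, and therefore $-T\le\varphi+\tau\Sigma\le0$. Thus $-T\le H-\frac14\|\nabla H\|^2\le0$. To obtain a Lipschitz function, set $\widetilde H=2\sqrt{T(H+2T)}$. Differentiation shows that $\widetilde H$ is $O(1)$-smooth and that
$$\nabla\widetilde H=\chi\nabla H\ \text{ with }\chi\in(0,1],\qquad\tfrac12\min\{1,\|\nabla H\|\}\le\|\nabla\widetilde H\|\le2\sqrt T.\tag{8}$$

**The part belonging to a letter.** For $l\in[W]$ and $0\le j<n$, define
$$v_{j,l}(x)=\Big(\sum_{|u|=j,\ l\notin u}\big(\langle w_u^J-2w_{ul}^0,x\rangle-\tau\big)_+^2\Big)^{1/2}.$$
The vectors in this sum are orthogonal and have norm 3. So $v_{j,l}$ is convex and 3-Lipschitz. Also $v_{j,l}(x)\le4|x|_\infty$, where $|x|_\infty$ is the largest norm of a layer of $x$.

Give each letter a unit vector $\theta_l\in\mathbb R^{d_y}$, its *key*. Define
$$c^0(x,y)=4(|x|_\infty-2)_++10\|y\|,\qquad c_l(x,y)=\max\Big\{c^0(x,y),\ \max_jv_{j,l}(x)+20\langle\theta_l,y\rangle-10\Big\}.$$
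Both functions are nonnegative and convex. They are 21-Lipschitz jointly and 4-Lipschitz in $x$.

For such a function $c$, write $\tilde c(z)=\min_{z'}\{c(z')+\|z-z'\|^2/(2\delta)\}$. This envelope is convex and $1/\delta$-smooth. Its gradient is a subgradient of $c$ at the minimizer $z'$, and $\|z-z'\|\le21\delta$.

**Large arguments.** Let $R=\max\{6\sqrt T,m\}$. Fix a smooth radial 1-Lipschitz map $\pi$ that is the identity on the ball of radius $R$, takes values in the ball of radius $2R$, and has second derivative $O(1/R)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{(t-2\sqrt T)_+,4\sqrt T\}$. With $b=\delta/20$, put
$$U(x)=\widetilde H(\pi(x))+\psi(\|x\|),\qquad h_l(x,y)=b\,\tilde c_l(\pi(x),y),\qquad F_0(x)=U(x)+\frac1W\sum_{l=1}^Wh_l(x,\theta_l).$$

**Lemma A.4.** *The function $U$ is nonnegative, $O(1)$-smooth and $6\sqrt T$-Lipschitz, with $U(0)=O(T)$. Each $h_l$ is nonnegative, $O(1)$-smooth, $O(1)$-Lipschitz and $O(1/m)$-weakly convex, with $h_l(0,\theta_l)\le1$.*

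*Proof.* We have $H(0)\le1$, by taking $p=w_\emptyset^J$, and $c_l(0,\theta_l)=10$. The remaining claims follow from (8) and the chain rule. In particular, negative curvature of $h_l$ comes only from the second derivative of $\pi$, which is $O(1/m)$. ∎

### A.5 What a query reveals

Fix $S\subseteq[W]$. Write $u\subseteq S$ if every letter of $u$ lies in $S$, and call the corresponding $w_u^k$ the *$S$-vectors*. Let $\mathcal V_S$ be their span and $\Pi$ the orthogonal projection onto it. Put $\tau'=\tau/(2W+2)$. A point $x$ is *$S$-generic* if
$$|\langle x,w-\Pi w\rangle|\le\tau'\quad\text{for all }M\text{ vectors }w.$$

Define $H^S$ by minimizing over $\mathcal C\cap\mathcal V_S$ in place of $\mathcal C$. For $l\in S$, define $c_l^S$ by keeping only the words $u\subseteq S$ in each $v_{j,l}$. Then $H^S$ is determined by the $S$-vectors, and $c_l^S$ by the $S$-vectors and $\theta_l$.

**Lemma A.5.** *In each case below, the two functions have equal values and gradients at the given point.*

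1. *$H$ and $H^S$, if $x$ is $S$-generic. In this case $p(x)\in\mathcal V_S$.*
2. *$\tilde c_l$ and $\tilde c_l^S$, if $x$ is $S$-generic and $l\in S$.*
3. *$\tilde c_l$ and $\tilde c^0$, if $\langle\theta_l,y\rangle\le\frac12\|y\|+\frac1{20}$.*

*Proof.* (1) Let $w=w_{ul}^k$ be a vector that is not an $S$-vector, and put $w^\perp=w-\Pi w$. If $u\not\subseteq S$, then $w$ is orthogonal to $\mathcal V_S$, and so is $Aw$ when $k<J$. Otherwise $l\notin S$. With $s=|S\setminus u|$, (5) then gives
$$\Pi w=\frac{\gamma_k}{1+\gamma_ks}\sum_{l'\in S\setminus u}w_{ul'}^k,\qquad\langle Aw^\perp,w_{ul'}^{k+1}\rangle=\frac{\gamma_{k+1}-\gamma_k}{1+\gamma_ks}\le0\quad(l'\in S\setminus u,\ k<J).$$
In both cases $\Pi w$ is positive, and
$$\Sigma(w^\perp)\ge\frac1{W+1},\qquad\langle Aw^\perp,p\rangle\le0\ \text{ for all positive }p\in\mathcal V_S\quad(k<J).\tag{9}$$

Next we check that $\Pi\mathcal C\subseteq\mathcal C$. The projection preserves positivity. It acts separately on each sibling group and does not increase norms. If $u\subseteq S$, it leaves $a_u^J$ unchanged, because $\gamma_J=0$. If $u\not\subseteq S$, it sends both $a_u^J$ and $p_{u*}$ to zero.

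Let $\Phi$ be the function minimized in the definition of $H(x)$, and let $p$ minimize it over $\mathcal C\cap\mathcal V_S$. Both $p$ and all the vectors $Ap_{j,k}$ lie in $\mathcal V_S$, so they are orthogonal to $w^\perp$. By (9) and genericity,
$$\Phi'(p;w^\perp)\ge\frac\tau{W+1}-2\tau'=0.$$
For $q\in\mathcal C$, the vector $q-\Pi q$ is a nonnegative combination of the $w^\perp$. Therefore
$$\Phi'(p;q-p)=\Phi'(p;\Pi q-p)+\Phi'(p;q-\Pi q)\ge0.$$
By convexity, $p=p(x)$. This proves (1).

For the other two parts we use one observation. Suppose $c\le c_l$ everywhere, with equality at the minimizer defining $\tilde c(z)$. Then $\tilde c\le\tilde c_l$ everywhere, with equality at $z$. Both are differentiable, so their gradients at $z$ also agree.

(2) Let $(x',y')$ be the minimizer defining $\tilde c_l^S(x,y)$. The $x$-part of a subgradient of $c_l^S$ at this point is an element of $\mathcal V_S$ plus nonnegative multiples of the layers of $x'$. Hence each layer of $x'-\Pi x'$ is the corresponding layer of $x-\Pi x$ times a factor in $(0,1]$. So $x'$ is $S$-generic.

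If $u\not\subseteq S$, both $w_u^J$ and $w_{ul}^0$ are orthogonal to $\mathcal V_S$. Thus $\langle w_u^J-2w_{ul}^0,x'\rangle\le3\tau'\le\tau$. All omitted terms vanish at $x'$, and the observation applies.

(3) At $(x,y)$, the second entry of the maximum defining $c_l$ is at most $4|x|_\infty+10\|y\|-9\le c^0(x,y)-1$. For small $\delta$, it stays below $c^0$ within distance $21\delta$. The observation applies again. ∎

### A.6 The gradient stays large

Call a layer $(j,k)$ with $k\ge1$ *full* if $\|p_{j,k}\|=1$. Call a layer $(j,0)$ *full* if $\|p_{j,0}\|^2>0.99$.

**Lemma A.6.** *Suppose $\|\nabla H(x)\|\le\delta$, and let $p=p(x)$. There is $j^\star\in\{0,\dots,n\}$ such that every layer with $j\le j^\star$ is full, and every other layer of $p$ has norm $O(\delta)$.*

*Proof.* By (7), every feasible direction satisfies $-\varphi'(p;\zeta)\le2\delta\|\zeta\|$. By continuity, so does every limit of such directions. We first show that a layer that is not full has norm $O(\delta)$, and so do its neighbors in the same round.

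*Case $k\ge1$.* Every positive $z$ in layer $(j,k)$ is a feasible direction. Hence
$$\langle p_{j,k},z\rangle+\tfrac1{20}\langle Ap_{j,k-1},z\rangle+\tfrac1{20}\langle Az,p_{j,k+1}\rangle\le2\delta\|z\|,$$
where the third term is absent if $k=J$. Each term is nonnegative. Take in turn $z=p_{j,k}$, $z=Ap_{j,k-1}$ and $z=A^{-1}p_{j,k+1}$, and use (6).

*Case $k=0$.* Let $s=\|p_{j,0}\|$, so that $s^2\le0.99$. Let $E$ be the set of words $u$ of length $j-1$ with $\|p_{u*}\|=a_u^J$. For positive $z$ in layer $(j,0)$, put
$$z^+=\sum_{u\in E}\|z_{u*}\|w_u^J,\qquad q=\sum_{|u|=j-1,\ u\notin E}a_u^Jw_u^J,\qquad\zeta=z+z^+-\beta q.$$
The term $z^+$ preserves the tight constraints. We choose $\beta$ to preserve the norm constraint on layer $(j-1,J)$.

- If $j=1$, then $E$ is empty, and $\beta=0$ gives a feasible direction.
- If $\|p_{j-1,J}\|<1$, then $\beta=0$ again gives a feasible direction.
- Otherwise $\|q\|^2\ge1-s^2\ge0.01$, and we take $\beta=\langle z^+,p_{j-1,J}\rangle/\|q\|^2$. Every larger $\beta$ gives a feasible direction, so $\zeta$ is a limit of feasible directions.

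By Cauchy–Schwarz, $\langle z^+,p_{j-1,J}\rangle=\sum_{u\in E}\|z_{u*}\|\|p_{u*}\|\le s\|z\|$. So in every case
$$\beta\|q\|\le10s\|z\|,\qquad\|\zeta\|\le12\|z\|,\qquad\langle p_{j-1,J},z^+-\beta q\rangle\ge0.$$
The coupling of layer $(j-1,J)$ with its predecessor contributes at least $-\beta\|q\|/20\ge-s\|z\|/2$ to $-\varphi'(p;\zeta)$. It follows that
$$\langle p_{j,0},z\rangle+\tfrac1{20}\langle Az,p_{j,1}\rangle\le(s/2+24\delta)\|z\|.$$
Taking $z=p_{j,0}$ gives $s\le48\delta$. Then taking $z=A^{-1}p_{j,1}$ gives $\|p_{j,1}\|=O(\delta)$.

For small $\delta$, each round is therefore either full in all layers or of norm $O(\delta)$ in all layers. Finally, $\|p_{j,0}\|\le\|p_{j-1,J}\|$ on $\mathcal C$. So the full rounds form an initial segment. ∎

**Lemma A.7.** *If $\pi(x)$ is $S$-generic for some $S$ with $|S|<n$, then $\|\nabla F_0(x)\|\ge b$.*

*Proof.* The average of the $h_l$ has $x$-gradient of norm at most $4b$. So the claim holds whenever $\|\nabla U(x)\|\ge5b=\delta/4$. By (8), this covers three cases.

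- If $\|x\|\ge R$, then $\|\nabla U(x)\|\ge4\sqrt T-2\sqrt T$.
- If $2\sqrt T\le\|x\|\le R$, then $\|p(x)\|\le\|x\|/2$. So $\|\nabla H(x)\|\ge1$, and the cosine of its angle with $x$ is at least $1/3$. The radial derivative of $U$ is then at least $1/6$.
- If $\|x\|\le2\sqrt T$ and $\|\nabla H(x)\|>\delta$, then $\|\nabla U(x)\|\ge\delta/2$.

In the remaining case, $\pi(x)=x$, $\nabla U(x)=\nabla\widetilde H(x)$, and $\|x-p\|\le\delta/2$ for $p=p(x)$. Lemma A.6 applies. By Lemma A.5, $p\in\mathcal V_S$. No word of length $n$ has all its letters in $S$, so $j^\star<n$.

For words $u$ of length $j^\star$, abbreviate $a_u=a_u^J$. Then $\sum_ua_u^2=1$. Let $E$ be the set of these words with $\|p_{u*}\|=a_u$. Layer $(j^\star+1,0)$ is not full, so $\sum_{u\in E}a_u^2=O(\delta^2)$. Choose any letter $l(u)\notin u$ for each $u$, and put
$$z=\sum_{u\notin E}a_uw^0_{u\,l(u)},\qquad\|z\|\le\sqrt2.$$
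This direction is feasible and positive, so $\varphi'(p;z)\le0$. By (7) and (8),
$$\langle\nabla U(x),z\rangle\le\sqrt2\,\delta^2.\tag{10}$$

Call a letter $l$ *unused* if $\sum_{u\ni l}a_u^2\le\delta^2$. These sums add up over $l$ to $j^\star<n$. So the fraction of other letters is at most $n/(W\delta^2)\le\delta$.

Fix an unused $l$, and let $(x',y')$ be the minimizer defining $\tilde c_l(x,\theta_l)$. It is within $O(\delta)$ of $(p,\theta_l)$. We determine which term attains the maximum in $c_l(x',y')$.

- For $j<j^\star$ and $|u|=j$, we have $2\langle w_{ul}^0,p\rangle\ge2\sum_{l'}a^0_{ul'}\ge\|p_{u*}\|$. Therefore
$$v_{j,l}(p)^2\le\sum_{|u|=j}\big(a_u^J-\|p_{u*}\|\big)^2\le\|p_{j,J}\|^2-\|p_{j+1,0}\|^2\le0.01,$$
and $v_{j,l}(x')\le0.1+O(\delta)$.
- For $j>j^\star$, both layers involved are small, so $v_{j,l}(x')=O(\delta)$.
- For $j=j^\star$, the vector of positive parts in $v_{j,l}(x')$ is within $O(\delta)$ of $(a_u)_{u\not\ni l}$. Here we use $\tau\sqrt M=\delta^2$. So $v_{j^\star,l}(x')=1+O(\delta)$.

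Both $c^0(x',y')$ and $20\langle\theta_l,y'\rangle-10$ equal $10+O(\delta)$. Hence only the term with $j=j^\star$ is active. Differentiating it gives
$$\nabla_1\tilde c_l(x,\theta_l)=\sum_{u\not\ni l}a_u(w_u^J-2w_{ul}^0)+O(\delta).$$
Since $\langle w^0_{ul},w^0_{u\,l(u)}\rangle\ge1$, the inner product of this gradient with $z$ is at most $-2+O(\delta)$.

For every other letter, the inner product is at most $4\sqrt2$. Averaging over the letters and adding (10) gives $\langle\nabla F_0(x),z\rangle\le b(-2+O(\delta))$. For small $\delta$, this implies the claim. ∎

### A.7 Proof of Theorem 3.2

Fix $\delta$ small enough for the preceding lemmas.

**Step 1: the instances.** Take $m$ independent copies of the construction, with functions $U_i$, $h_{i,l}$ and $F_{0,i}$. In each copy, rotate the vectors of each layer by an independent uniformly random orthogonal matrix. Draw all keys $\theta_{i,l}$ independently and uniformly from the unit sphere.

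The context $\xi=(i,l)$ is uniform on $[m]\times[W]$. For $x=(x^1,\dots,x^m)$, define
$$\hat f(x,y;i,l)=\frac1m\sum_{i'=1}^mU_{i'}(\sqrt m\,x^{i'})+h_{i,l}(\sqrt m\,x^i,\sqrt m\,y).$$
Substituting $y=\theta_\xi/\sqrt m$ and averaging over $\xi$ gives $\hat F(x)=\frac1m\sum_iF_{0,i}(\sqrt m\,x^i)$. Thus
$$\|\nabla\hat F(x)\|^2=\frac1m\sum_{i=1}^m\|\nabla F_{0,i}(\sqrt m\,x^i)\|^2.\tag{11}$$

By Lemma A.4, there is an absolute constant $C_0$ such that:

- $\hat f$ is $C_0$-weakly convex, $C_0m$-smooth and $C_0(\sqrt T+\sqrt m)$-Lipschitz;
- $\hat F$ is nonnegative and $C_0$-smooth, with $\hat F(0)\le C_0T$.

The smoothness bound on $\hat F$ holds whatever fixed value of $y$ is assigned to each context.

Let $C_1=5C_0/b$ and $r=C_1\epsilon/\rho$. Define
$$f(x,y;\xi)=\frac{\rho r^2}{C_0}\hat f\Big(\frac xr,\frac yr;\xi\Big),\qquad g=\frac\mu2\|y-\eta\|^2,\qquad\eta\mid\xi\sim\mathrm{Normal}\Big(\frac{r\theta_\xi}{\sqrt m},\ \frac{\sigma^2}{\mu^2d_y}\mathrm{Id}\Big).$$
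Choose $m=\lfloor\min\{L/\rho,\ G^2/(2C_1\epsilon)^2\}\rfloor$. Choose the largest $n$ with $T\le\rho\bar\Delta/(2C_1\epsilon)^2$. For $\epsilon$ in the stated range, both are at least 1, and
$$m=\Omega(\Lambda),\qquad n=\Omega\Big(\frac{\rho\bar\Delta}{\epsilon^2\log(\rho\bar\Delta/\epsilon^2)}\Big).$$
Then $f$ is $\rho$-weakly convex, $L$-smooth and $G$-Lipschitz. The objective $F$ is $\rho$-smooth, with initial gap at most $\Delta/4$. The variance of $\nabla_2g$ is $\sigma^2$. Since $\|y^\star\|\le r\le D$, Assumption 2.2 holds with $y^0=0$.

To make $f$ infinitely differentiable, convolve it in $(x,y)$ with a fixed smooth probability kernel supported in a very small ball. This preserves the Lipschitz, weak convexity and smoothness bounds. For a small enough ball, the gap stays below $\Delta$, and $\nabla F$ changes by at most $\epsilon/2$.

**Step 2: an ideal oracle.** We reveal $g$ and every drawn $\eta$ to the algorithm, and let it choose contexts freely. Put
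$$s_0=\Big\lfloor\frac{m\sigma^2}{16\mu^2r^2}\Big\rfloor.$$
A context is *open* once it has received more than $s_0$ samples. At any time, let $S_i$ be the set of letters $l$ for which $(i,l)$ is open.

The *ideal oracle* answers queries to $f$ by the formulas above, with these replacements:

- in every copy $i$, $H$ is replaced by $H^{S_i}$;
- for the queried context $(i,l)$, $c_l$ is replaced by $c_l^{S_i}$ if the context is open, and by $c^0$ otherwise.

Run the algorithm against this oracle. Count its output as one further query, and consider the first $8Q+1$ queries. For a query $(x,y)$, write $X^i=\pi(\sqrt m\,x^i/r)$. Let $\mathcal E$ be the event that every one of these queries satisfies:

(a) $\langle\theta_\xi,y\rangle\le\|y\|/2$ for each context $\xi$ that is not open;

(b) each $X^i$ is $S_i$-generic, with $\tau'/2$ in place of $\tau'$.

We show that $\mathbb P(\mathcal E)\ge7/8$ in large enough dimensions. We use the following spherical cap bound (Ball, 1997, Lemma 2.2). If $\theta$ is uniform on the unit sphere of $\mathbb R^k$ and $e$ is a unit vector, then $\mathbb P(\langle\theta,e\rangle\ge t)\le\exp(-kt^2/2)$.

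*Condition (a).* Fix a query index and a context $\xi$. Replace the query's $y$ by zero if $\xi$ is already open, or if the query is never made. The resulting vector is a function of the first $s_0$ samples of $\xi$ and of randomness independent of those samples and of $\theta_\xi$.

If those samples had mean zero, the vector would be independent of $\theta_\xi$. Then (a) would fail with probability at most $\exp(-d_y/8)$. The likelihood ratio of the true law with respect to this null law has second moment
$$\exp\Big(\frac{s_0d_y\mu^2r^2}{m\sigma^2}\Big)\le\exp(d_y/16).$$
By Cauchy–Schwarz, the true failure probability is at most $\exp(-d_y/32)$. A union bound over the $(8Q+1)mW$ pairs is at most $1/16$ for a suitable $d_y=O(\log(QmW))$.

*Condition (b).* Fix a query index, a copy $i$ and a set $S\subseteq[W]$. Replace $X^i$ by zero unless the query is made and $S_i=S$ at that time. The sets $S_i$ only grow. So the resulting vector depends on the rotations of copy $i$ only through its $S$-vectors.

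Given the $S$-vectors, each nonzero $w-\Pi w$ is uniform on a sphere of radius at most $\sqrt2$, in a subspace of dimension at least $d-M$. Since $\|X^i\|\le2R$,
$$\mathbb P\big(|\langle X^i,w-\Pi w\rangle|>\tau'/2\big)\le2\exp\Big(-\frac{(d-M)\tau'^2}{64R^2}\Big).$$
A union bound over the $(8Q+1)m2^WM$ choices is at most $1/16$ for large enough $d$.

**Step 3: conclusion.** Conditions (a) and (b) leave slack in the hypotheses of Lemma A.5. Choose the convolution kernel so narrow that those hypotheses hold throughout its support around any query satisfying (a) and (b).

Run the algorithm against the real and the ideal oracle with the same randomness. On $\mathcal E$, Lemma A.5 and induction show that the two runs agree for the first $8Q+1$ queries. By Markov's inequality, the real run makes more than $8Q$ evaluations with probability at most $1/8$. So with probability at least $3/4$, the runs agree to the end and the output $x$ satisfies (b).

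On this event, suppose that fewer than $mn/2$ contexts are open. Then more than half of the copies have $|S_i|<n$. By Lemma A.7 and (11),
$$\|\nabla F(x)\|\ge\frac{\rho r}{C_0}\cdot\frac b{\sqrt2}-\frac\epsilon2=\Big(\frac5{\sqrt2}-\frac12\Big)\epsilon>3\epsilon.$$
Let $\hat x$ attain the minimum defining $F_{\rm e}(x)$. Then $\nabla F(\hat x)=\nabla F_{\rm e}(x)=2\rho_F(x-\hat x)$. Since $F$ is $\rho$-smooth and $\rho\le\rho_F$, we get $\|\nabla F(x)\|\le\frac32\|\nabla F_{\rm e}(x)\|$. Hence $\|\nabla F_{\rm e}(x)\|>2\epsilon$, which is the first event of the theorem.

Otherwise, at least $mn/2$ contexts are open. Each has received at least $s_0+1\ge m\sigma^2/(16\mu^2r^2)$ samples. For a small enough absolute constant $c$, these two quantities are at least $K_\star$ and $B_\star$. This is the second event. ∎
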